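# Network-independent step-sizes in multi-cluster games: The cost of Nash equilibrium seeking over directed graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linearly convergent algorithms for multi-cluster games use step-sizes that are tuned to the communication network. This paper shows that, over directed graphs, no step-size schedule can replace this tuning. The result covers every algorithm that combines gradients, projections, proximal steps and messages with prescribed scalar coefficients. It allows time-varying coefficients, unlimited memory and unlimited local computation, and it holds for two clusters with arbitrarily weak coupling. We also determine the best possible rate. For weakly coupled games, reaching accuracy $e^{-\Lambda}$ on doubly stochastic networks with mixing time $\tau$, while keeping the error bounded on slower ones, takes $\Theta(\tau\Lambda\log\Lambda)$ transmitted vectors per agent. The upper bound is attained by a projected multiscale tracking algorithm that does not know $\tau$. The lower bound follows from an integral inequality that limits the total progress of an algorithm over all mixing times.

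## I. Introduction

In a multi-cluster game [2], the agents of a cluster jointly minimize their average cost, and the clusters play against one another. Linear convergence to the Nash equilibrium (NE) under partial-decision information has been obtained with leaders [3], over directed graphs [4], and with constraints [5]. Nguyen, Bianchi, Dörfler, Nguyen and Nedić [1] treat constraints and directed graphs together. In all these works, the admissible step-sizes depend on global properties of the network, and [1] notes that in practice they are often tuned by hand. This leaves a basic question: *can agents that do not know their network reach the NE at a linear rate?*

There are reasons to expect a positive answer. Network-independent constant parameters are available for optimization over undirected graphs [6], [7], and for distributed monotone inclusions [8]. For optimization over balanced directed graphs, the continuous-time method of [9] converges exponentially without spectral information. For games over directed graphs, however, the network-independent step-sizes of [10] are diminishing. Another device is to increase the number of consensus rounds per iteration [11], which costs order $\tau\Lambda^2$ rounds for accuracy $e^{-\Lambda}$.

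Existing lower bounds do not settle the question. Those of [12], [13] also apply to tuned algorithms, so they cannot exclude linear convergence. The closest negative result is that of Tegling, Bamieh and Sandberg [14], who show that second-order consensus with fixed gains becomes unstable on large directed rings. It concerns one time-invariant protocol and rests on its characteristic polynomial. An algorithm with varying step-sizes, restarts or growing memory has no such polynomial.

**Contributions.** We answer the question for all *oblivious* algorithms, that is, algorithms whose coefficients are prescribed in advance.

- If such an algorithm converges linearly on four-agent networks, its worst-case error on directed rings is exponentially large in the ring size. Moreover, it has no bound $C(\tau)\rho(\tau)^T$ after $T$ transmissions, for any functions $C$ and $\rho<1$ (Theorem 1 and Corollary 1). The same holds for step-sizes that adapt continuously to the observed data.
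- For constrained, weakly coupled games over doubly stochastic networks, we give a network-independent algorithm with bounded error and cost $O(\tau\Lambda\log\Lambda)$. This order is optimal (Theorem 2 and Corollary 2).

The obstruction needs both competition and directed communication. Removing either one restores linear convergence (Remark 2).

**Notations.** We write $[n]=\{1,\dots,n\}$. The matrix $J$ is the averaging matrix of the appropriate size. Vectors carry the Euclidean norm, and matrices carry the spectral norm $\|\cdot\|$ or the Frobenius norm $\|\cdot\|_F$. For a matrix, $^*$ denotes the adjoint. We identify $\mathbb C^p$ with $\mathbb R^{2p}$ when defining costs.

## II. Problem Formulation

### A. Multi-cluster Game

There are $N$ agents, divided into clusters $\mathcal V_1,\dots,\mathcal V_H$ of sizes $N_h$. Cluster $h$ chooses $x_h\in X_h\subseteq\mathbb R^{p_h}$ to minimize
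$$F_h(x)=\frac1{N_h}\sum_{i\in\mathcal V_h}f^i(x_h,x_{-h}),$$
where $f^i$ is private to agent $i$. An NE is a feasible profile $x^*$ at which no cluster can lower its cost alone. Let $\nu=N/\min_hN_h$.

**Assumption 1.** Each $X_h$ is closed and convex, and contains the starting point $0$. For $i\in\mathcal V_h$, the cost $f^i$ is $\mu$-strongly convex in $x_h$. Its gradient $\nabla_hf^i$ is $L_1$-Lipschitz in $x_{-h}$ and $L_2$-Lipschitz in $x_h$. The coupling is weak:
$$\Delta:=(\mu-\nu L_1)/L_2>0.$$

The game mapping $\mathcal M=\operatorname{col}((\nabla_hF_h)_h)$ is then strongly monotone with constant $\mu-\sqrt HL_1\ge\Delta L_2$. Hence the NE exists and is unique, and for every $\alpha>0$,
$$x_h^*=\Pi_{X_h}[x_h^*-\alpha\nabla_hF_h(x^*)].\tag{1}$$

### B. Communication Networks

As in [1], a matrix $\mathbf C_h$ describes communication inside cluster $h$, and a matrix $\mathbf R$ describes communication among all agents.

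**Assumption 2.** The matrices $\mathbf C_h$ and $\mathbf R$ are doubly stochastic, with positive diagonals and strongly connected graphs.

The *mixing time* is $\tau=1/(1-\sigma)$, where $\sigma<1$ is the largest of $\|\mathbf R-J\|$ and the $\|\mathbf C_h-J\|$. Assumptions 1 and 2 are stronger than those of [1], so our lower bounds also apply in that setting.

### C. Oblivious Algorithms

Each agent stores any number of vectors from the spaces $\mathbb R^{p_1},\dots,\mathbb R^{p_H}$, starting with zero vectors.

**Definition 1.** A *program* is a finite list of synchronous steps of the following types.

1. Store a real linear combination of stored vectors.
2. For stored arguments $u,v$, store $\nabla_hf^i(u)$, or $\Pi_{X_h}[v]$, or the minimizer over $X_h$ of $f^i(\cdot,u_{-h})-\langle v,\cdot\rangle+\frac c2\|\cdot\|^2$ with $c\ge0$.
3. *Transmission:* every agent selects a stored vector $\xi^i$ and stores $\sum_jW_{ij}\xi^j$, where $W$ is $\mathbf R$ or $\operatorname{Diag}((\mathbf C_h)_h)$.

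At the end, agent $i$ outputs an estimate $\hat z^i$ of $x^*$, assembled from stored vectors. The selections and coefficients may depend on the step, the cluster, the constants $\mu,L_1,L_2,N/N_h$, and the target accuracy. They do not otherwise depend on the game, its dimension, or the network. An *oblivious algorithm* specifies, for every $T$, a program with at most $T$ transmissions.

This includes the algorithm of [1] with any sequence of step-sizes and averaging parameters. It also includes its variants with momentum, extragradient or proximal steps, repeated consensus, and scheduled restarts.

We say that the *relative error* is at most $\eta$ if
$$\frac1N\sum_i\|\hat z^i-x^*\|^2\le\eta^2r_0^2,\qquad r_0^2=\frac1{NL_2^2}\sum_h\sum_{i\in\mathcal V_h}\|\nabla_hf^i(0)\|^2.$$

### D. Test Games and Networks

The lower bound uses two clusters of $n$ agents. Agents $(1,j)$ and $(2,j)$ form *site* $j\in\mathbb Z_n$. Fix $\varepsilon\in(0,1/4]$. A *test game* has $X_1=X_2=\mathbb C^p$ for some $p$, and
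$$f^{1,j}=\tfrac12\|x_1\|^2-\langle x_1,\varepsilon B_jx_2+d_j\rangle,\qquad f^{2,j}=\tfrac12\|x_2\|^2-\varepsilon\langle x_2,x_1\rangle,$$
with $\|B_j\|\le1$. Assumption 1 holds with $\mu=L_2=1$ and $L_1=\varepsilon$.

For a doubly stochastic $n\times n$ matrix $V$, the network $\mathcal N(V)$ is given by
$$\mathbf C_1=\mathbf C_2=\frac{I+V}2,\qquad\mathbf R=\frac12\begin{bmatrix}\mathbf C_1&I\\I&\mathbf C_2\end{bmatrix}.$$
If $\|V-J\|\le1-\delta$, its mixing time is at most $4/\delta$. We denote by $S$ the cyclic shift, $(S\xi)_j=\xi_{j+1}$. Thus $\mathcal N(S)$ consists of two directed rings joined site by site.

## III. Algorithm

Standard tracking repeatedly mixes a single running variable. We instead mix time averages of the input over blocks of several lengths, giving longer blocks more consensus rounds. The results are combined in a telescoping sum, as in multilevel Monte Carlo [15].

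### A. Multiscale Tracking

Fix integers $K,\ell\ge1$ and $q=\lceil180/\Delta\rceil$. For a weight matrix $W$, let
$$W_{-1}=0,\qquad W_j=\frac1q\sum_{l=j}^{j+q-1}W^{K2^l}\quad(j\ge0).$$
Let $g(k)$ be a signal with one entry per agent, equal to zero for $k<0$. Divide time into blocks $[a2^j,(a+1)2^j)$, $a\in\mathbb Z$. Let $(\mathsf A_jg)(k)$ be the time average of $g$ over the block *preceding* the one that contains $k$. The tracker is
$$\mathcal T_Wg=\sum_{j=0}^{\ell-1}(W_j-W_{j-1})\,\mathsf A_jg.\tag{2}$$
Its output at time $k$ uses only earlier inputs. Term $j$ is recomputed once every $2^j$ steps, with at most $K2^{j+q}$ multiplications by $W$. A horizon of $2^\ell$ steps therefore takes at most $2^qK\ell2^\ell$ multiplications.

### B. Decision Updates

Let $\alpha=1/L_2$. In one *run*, agent $i\in\mathcal V_h$ computes, for $k=0,\dots,2^\ell-1$,
$$\begin{aligned}z_h^i(k)&=\Pi_{X_h}\big[(\mathcal T_{\mathbf C_h}y_h)^i(k)\big],\\z_{-h}^i(k)&=(\mathcal T_{\mathbf R}w)^i_{-h}(k),\\y_h^i(k)&=z_h^i(k)-\alpha\nabla_hf^i(z^i(k)),\\w_h^i(k)&=(N/N_h)\,z_h^i(k),\qquad w_{-h}^i(k)=0.\end{aligned}\tag{3}$$
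The run returns the average of $z^i(k)$ over the second half of its horizon.

The algorithm performs runs with $K=1,2,4,\dots$ and a fixed $\ell$. It reports the result of the last completed run, and zero before the first one ends. As in [1], the gradient variables and the set $X_h$ are used only inside cluster $h$.

## IV. Analysis

### A. Preliminaries

We use a consequence of Bernstein's inequality $\max\|\varphi'\|\le m\max\|\varphi\|$ on the unit circle, for a vector polynomial $\varphi$ of degree at most $m$. If $\varphi$ is bounded by $1$, in any seminorm, on a set of at least $2\pi m$ equally spaced points of the circle, then it is bounded by $2$ on the closed unit disk. We call this the *sampling bound*.

The first lemma is the integral inequality behind the lower bound. Its role is similar to that of Bode's sensitivity integral.

**Lemma 1.** Let $G(\zeta)=\sum_kG_k\zeta^k$ be a matrix polynomial with $\|G(\zeta)\|\le2$ for $|\zeta|\le1$. Suppose that the block Hankel matrix $\mathcal H=[G_{a+b+1}]_{a,b\ge0}$ has rank at most $m$. Then
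$$\int_0^1\frac{\|G(1)-G(1-t)\|_F^2}{t^2}\,dt\le4\pi m.$$

*Proof.* We have
$$\frac{G(1)-G(\zeta)}{1-\zeta}=\sum_{a\ge0}Y_a\zeta^a,\qquad Y_a=\sum_{b\ge0}G_{a+b+1}.$$
The Hilbert matrix $[1/(a+b+1)]$ has norm $\pi$. Hence the integral is at most $\pi\sum_a\|Y_a\|_F^2=\pi\|\mathcal H\mathbf E\|_F^2$, where $\mathbf E$ is a column of $\deg G$ identity blocks followed by zeros.

Up to reordering, $\mathcal H$ is a submatrix of the operator of multiplication by $G$ on the circle, so $\|\mathcal H\|\le2$. Let $\mathcal K$ be the range of $\mathcal H^*$, and let $\mathcal B$ be an orthonormal basis of $\mathcal K$. Since $\mathcal H$ vanishes on $\mathcal K^\perp$,
$$\|\mathcal H\mathbf E\|_F^2\le4\sum_{f\in\mathcal B}\|\mathbf E^*f\|^2=4\sum_{f\in\mathcal B}\Big\|\sum_bf_b\Big\|^2.$$

By the Hankel structure, $\mathcal K$ is invariant under the shift $\mathsf L(f_0,f_1,\dots)=(f_1,f_2,\dots)$. Its elements vanish from index $\deg G$ on, so $\mathsf L|_{\mathcal K}$ is nilpotent. Also,
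$$\Big\|\sum_bf_b\Big\|^2=\|f\|^2+2\operatorname{Re}\sum_{k\ge1}\langle f,\mathsf L^kf\rangle.$$
Summing over $\mathcal B$ gives $\dim\mathcal K+2\operatorname{Re}\sum_{k\ge1}\operatorname{tr}\big((\mathsf L|_{\mathcal K})^k\big)=\dim\mathcal K\le m$. ∎

The next inequality is known; see Gil' [16].

**Lemma 2.** If $Y$ is a nilpotent matrix, then $\|Y^k\|^2\le\|Y\|_F^{2k}/k!$.

*Proof.* Choose an orthonormal basis in which $Y$ is strictly lower triangular, with row norms $r_i$. Then $|(Yx)_i|^2\le r_i^2\sum_{l<i}|x_l|^2$. Iterating gives
$$\|Y^k\|^2\le\sum_{i_1<\dots<i_k}r_{i_1}^2\cdots r_{i_k}^2\le\frac1{k!}\Big(\sum_ir_i^2\Big)^k.\qquad∎$$

We also need a form of the classical two-constants theorem.

**Lemma 3.** Let $0<\delta\le1/2$ and $\Lambda>0$. If a polynomial satisfies $|\varphi|\le1$ on the unit disk and $|\varphi|\le e^{-\Lambda}$ on $[0,1-\delta]$, then
$$|\varphi(1-t)|\le e^{-\Lambda t/(8\delta)}\qquad(0<t\le\delta).$$

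*Proof.* The map $w=(1-\zeta)/(\delta(1+\zeta))$ sends the disk to the right half-plane, and the preimage of $[1,2]$ lies in $[0,1-\delta]$. Consider
$$U(w)=\int_1^2\log\Big|\frac{w+y}{w-y}\Big|\,dy.$$
This function is continuous, and harmonic in the half-plane off $[1,2]$. It vanishes on the imaginary axis and at infinity. On $[1,2]$ it is at most $\log4+1+\log2<4$. The maximum principle gives $\log|\varphi|\le-\Lambda U/4$. At $\zeta=1-t$ we have $t/(2\delta)\le w<1$ and $U(w)\ge2w\log2\ge w$. ∎

### B. Main Results: Lower Bound

Fix a program with at most $T\ge1$ transmissions, run on a test game over $\mathcal N(V)$. Regard the two agents of a site as one unit. Every step is then composed of linear combinations of stored vectors and $d_j$, multiplications by $B_j$, and multiplications by $V$ across sites. There are at most $2T$ multiplications by $V$. Let $Q$ be the number of multiplications by $B_j$. We call their inputs *queries* and their results *answers*.

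The same operations can be applied to a single vector $d$, with arbitrary square matrices $B$ and $Z$ in place of $B_j$ and $V$. Write $\mathsf p(B,Z)d$ for the vector that then corresponds to the first cluster's estimate of $x_1^*$. Here $\mathsf p$ is a noncommutative polynomial of degree at most $2T$ in $Z$.

**Lemma 4.** Let $V=c_0I+c_1S+c_2J$. Suppose that the relative error on $\mathcal N(V)$ is at most $\eta$ for all test games. Let $D$ be unitary with $D^n=I$, and let $\Pi$ be the orthogonal projector onto its fixed space. Then, for $\|B\|\le1$,
$$\big\|\mathsf p(B,c_0I+c_1D+c_2\Pi)-(I-\varepsilon^2\Pi B)^{-1}\Pi\big\|\le\eta.$$

*Proof.* Take $B_j=D^jBD^{-j}$ and $d_j=D^jd$. On families $(D^j\xi)_j$, the operations $B_j$, $S$ and $J$ act on $\xi$ as $B$, $D$ and $\Pi$. Hence agent $(1,j)$ outputs $D^j\mathsf p(B,c_0I+c_1D+c_2\Pi)d$.

The average of the $d_j$ is $\Pi d$, and the average of the $B_j$ acts as $\Pi B$ on the range of $\Pi$. So $x_1^*=(I-\varepsilon^2\Pi B)^{-1}\Pi d$, which is fixed by $D$. All agents of the first cluster therefore have errors of equal norm in this block. They form half of the agents, and $r_0^2=\|d\|^2/2$. ∎

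Now replace $Z$ by a scalar $\zeta$, and treat the answers $v\in\mathbb C^Q$ and the datum $d\in\mathbb C$ as free inputs. The queries and the output take the form
$$u=G(\zeta)v+g(\zeta)d,\qquad\text{output}=o(\zeta)v+o_0(\zeta)d.\tag{4}$$
A query depends only on earlier answers, so $G(\zeta)$ is strictly lower triangular.

Let $r$ collect the at most $2T$ quantities that are multiplied by $\zeta$. For $d=0$, there are constant matrices with $r=Fv+\zeta Ar$ and $u=G_0v+\zeta Er$, where $A$ is strictly lower triangular. Thus $G_k=EA^{k-1}F$ for $k\ge1$. It follows that
$$\deg G\le2T,\qquad\operatorname{rank}\,[G_{a+b+1}]_{a,b\ge0}\le2T.\tag{5}$$

The next lemma turns a bound on the final output into a bound on $G$. The duality argument is of the kind used in performance estimation [17] and in robust control with operator-valued uncertainty [18].

**Lemma 5.** Let $\mathcal Z\subset\mathbb C$ be finite. Suppose that $\|\mathsf p(B,D)\|\le M_0<M_1$, in every dimension, for all $\|B\|\le1$ and all diagonal $D$ with diagonal entries in $\mathcal Z$. Then there is $P\succeq0$ such that, with $\|v\|_P^2=v^*Pv$,
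$$\|G(\omega)v+g(\omega)d\|_P^2+|o(\omega)v+o_0(\omega)d|^2\le\|v\|_P^2+M_1^2|d|^2\tag{6}$$
for all $\omega\in\mathcal Z$, $v\in\mathbb C^Q$ and $d\in\mathbb C$.

*Proof.* Put $U_\omega=[G(\omega)\ \ g(\omega)]$, $O_\omega=[o(\omega)\ \ o_0(\omega)]$, $I_v=[I\ \ 0]$ and $I_d=[0\ \ 1]$. For $\beta\in[0,1]$, maximize $\sum_\omega O_\omega\Sigma_\omega O_\omega^*$ over Hermitian matrices $\Sigma_\omega\succeq0$ of size $Q+1$, subject to
$$\sum_\omega I_d\Sigma_\omega I_d^*\le1,\qquad\sum_\omega\big(I_v\Sigma_\omega I_v^*-U_\omega\Sigma_\omega U_\omega^*\big)\preceq\beta I.$$
Since $G$ is strictly lower triangular, the diagonal entries of these constraints bound those of the $\Sigma_\omega$ one after another. The feasible sets are therefore compact.

Consider a feasible point for $\beta=0$, and factor $\Sigma_\omega=Y_\omega Y_\omega^*$. Concatenating over $\omega$ the rows of $Y_\omega$ gives vectors $v_1,\dots,v_Q,d$. Doing the same for $U_\omega Y_\omega$ gives $u_1,\dots,u_Q$. The constraints say that $\|d\|\le1$ and
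$$\Big\|\sum_lc_lv_l\Big\|\le\Big\|\sum_lc_lu_l\Big\|\qquad\text{for all }c\in\mathbb C^Q.$$
Hence there is a matrix $B$ with $\|B\|\le1$ and $Bu_l=v_l$ for all $l$.

Let $D=\bigoplus_\omega\omega I$. By (4) and induction on $l$, the program applied to $(B,D,d)$ makes exactly the queries $u_l$ and receives the answers $v_l$. The objective thus equals $\|\mathsf p(B,D)d\|^2\le M_0^2$.

By compactness, the optimal value is below $M_1^2$ for some $\beta>0$. For this $\beta$, small multiples of the identity are strictly feasible. Semidefinite duality gives $P\succeq0$ and $y\ge0$ with $y+\beta\operatorname{tr}P<M_1^2$ and
$$O_\omega^*O_\omega+U_\omega^*PU_\omega\preceq I_v^*PI_v+yI_d^*I_d\qquad(\omega\in\mathcal Z).$$
This implies (6). ∎

Competition enters at this step. The matrix $B$ need not be self-adjoint, so it could not be supplied by the Hessian of a common objective.

**Theorem 1.** For each $\varepsilon\in(0,1/4]$ there is $c>0$ with the following property. Let $\delta\in(0,1/2]$, $\gamma\in[0,1/2]$, $\Lambda>0$ and $M\ge1$. Suppose that a program with at most $T\ge1$ transmissions satisfies, on all test games:

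(i) for some number $n_0\ge2$ of sites and all $\zeta\in[0,1-\delta]$, its relative error on $\mathcal N(\zeta I+(1-\zeta)J)$ is at most $e^{-\Lambda}$;

(ii) for some even number $n\ge26T$ of sites, its relative error on $\mathcal N((1-\gamma)S+\gamma J)$ is at most $M$.

Then
$$T\ge\frac{c\Lambda}\delta\,\log\frac{c\Lambda}{\log(2M)+\gamma T}.\tag{7}$$

*Proof.* Set
$$M_1=3Me^{4\gamma T},\qquad a=\log(3/\varepsilon^2),\qquad b=\log(8M/\varepsilon^2)+4\gamma T.$$
Then $a,b\ge1$ and $M_1+1\le\frac12\varepsilon^2e^b$.

*Step 1: a norm in which $G$ is bounded.* Let $\mathcal Z$ be the set of $(n/2)$-th roots of unity, and let $D$ be diagonal with diagonal entries in $\mathcal Z$. If $\lambda^{n/2}=-1$, then $(\lambda D)^n=I$ and $\lambda D$ has no nonzero fixed vector. Lemma 4 and (ii) give
$$\|\mathsf p(B,(1-\gamma)\lambda D)\|\le M\qquad(\|B\|\le1).$$
The matrix on the left is a polynomial in $\lambda$ of degree at most $2T$, and $n/2\ge4\pi T$. By the sampling bound, its norm is at most $2M$ for $|\lambda|=1$. By the maximum principle outside the disk, it is at most $2M|\lambda|^{2T}$ for $|\lambda|\ge1$. Taking $\lambda=1/(1-\gamma)$ yields $\|\mathsf p(B,D)\|\le2Me^{4\gamma T}<M_1$.

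Lemma 5 now provides $P$. From (6) and the sampling bound, $\|G(\zeta)v\|_P\le2\|v\|_P$ for $|\zeta|\le1$. In particular, $\ker P$ is invariant under $G(\zeta)$, and $o(1)$ vanishes on it. We pass to the Hilbert space $\mathbb C^Q/\ker P$, with norm $\|\cdot\|_P$. All norms of $G$, $g$ and $o$ below refer to this space. We have
$$\|G(\zeta)\|\le2,\qquad\|G(1)\|\le1,\qquad\|o(1)\|\le1,\qquad\|g(1)\|\le M_1.$$
Passing to the quotient preserves (5) and the nilpotency of $Y(\zeta):=G(1)-G(\zeta)$. Lemma 1 gives
$$\int_0^1\frac{\|Y(1-t)\|_F^2}{t^2}\,dt\le8\pi T.\tag{8}$$

*Step 2: consequences of accuracy.* Fix $k\ge1$, $\zeta\in[0,1-\delta]$ and a set $\mathcal I\subseteq[k]$. On a space with orthonormal basis $e_0,\dots,e_{k+1}$, let $Be_l=e_{l+1}$ for $l\le k$ and $Be_{k+1}=0$. Let $D$ multiply $e_l$ by a primitive $n_0$-th root of unity for $l\in\mathcal I$, and fix the other basis vectors.

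The matrix $Z=\zeta I+(1-\zeta)\Pi$ is diagonal, with entries $\zeta_l=\zeta$ for $l\in\mathcal I$ and $\zeta_l=1$ otherwise. For the datum $d=e_0$, the $e_0$-components of the queries are $g(1)$. The $e_l$-components of the queries become the $e_{l+1}$-components of the answers. So, by (4), the $e_{k+1}$-component of $\mathsf p(B,Z)e_0$ is
$$o(1)G(\zeta_k)\cdots G(\zeta_1)g(1).$$
The same component of $(I-\varepsilon^2\Pi B)^{-1}\Pi e_0$ is $\varepsilon^{2k+2}$ if $\mathcal I$ is empty, and zero otherwise. By Lemma 4 and (i), the two differ by at most $e^{-\Lambda}$.

Sum over $\mathcal I$ with signs $(-1)^{|\mathcal I|}$. The polynomial
$$\varphi_k(\zeta)=o(1)Y(\zeta)^kg(1)-\varepsilon^{2k+2}$$
then satisfies $|\varphi_k|\le2^ke^{-\Lambda}$ on $[0,1-\delta]$. On the unit disk, Step 1 gives $|\varphi_k|\le3^kM_1+1\le\frac12\varepsilon^23^ke^b$. Applying Lemma 3 after dividing by the last bound, we obtain for $0<t\le\delta$
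$$|\varphi_k(1-t)|\le\tfrac12\varepsilon^23^ke^{b-s},\qquad s:=\frac{\Lambda t}{8\delta}.\tag{9}$$

*Step 3: every scale contributes to (8).* Suppose that $\Lambda>32ab$, and let $32ab\delta/\Lambda\le t\le\delta$. Then $s\ge4ab$. The integer $k=\lfloor s/(2a)\rfloor$ satisfies $k\ge s/(4a)\ge b$ and $ka+b\le s$. By (9), $|\varphi_k(1-t)|\le\frac12\varepsilon^{2k+2}$. Consequently,
$$\|Y(1-t)^k\|\ge\frac{\varepsilon^{2k+2}}{2M_1}\ge\varepsilon^{2k}e^{-b}.$$
Lemma 2 and $k!\ge(k/e)^k$ yield
$$\|Y(1-t)\|_F^2\ge\frac ke\,\varepsilon^4e^{-2b/k}\ge\frac{\varepsilon^4\Lambda}{32e^3a\delta}\,t.$$
Substituting in (8) gives
$$T\ge\frac{\varepsilon^4\Lambda}{256\pi e^3a\delta}\log\frac\Lambda{32ab}.$$
This also holds trivially for $\Lambda\le32ab$. Finally, $b$ is at most $\log(2M)+\gamma T$ times a constant that depends only on $\varepsilon$, which proves (7). ∎

**Corollary 1.** Fix $\varepsilon\in(0,1/4]$. Suppose that an oblivious algorithm has relative error $O(e^{-\kappa T})$, with $\kappa>0$, uniformly over test games and four-agent networks with mixing time at most $8$. Then there are $c'>0$ and $\tau_0<\infty$ such that, for all large $T$, its worst-case relative error after $T$ transmissions is at least $e^{c'T}$ on each of the following networks with $52T$ agents:

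(a) the pair of directed rings $\mathcal N(S)$;

(b) a network with mixing time at most $\tau_0$.

In particular, no oblivious algorithm has a bound $C(\tau,N)\rho(\tau,N)^T$ for all test games and $N$-agent networks with mixing time at most $\tau$, where $\rho<1$ and $\log C(\tau,N)=o(N)$ for each $\tau$.

*Proof.* Apply Theorem 1 with $n_0=2$, $\delta=1/2$, $n=26T$ and $\Lambda=\kappa T/2$. Rearranging (7) gives $\log(2M)+\gamma T\ge3c'T$, for a constant $c'\in(0,1/2]$ that does not depend on $\gamma$ or $T$. Take $\gamma=0$ for (a). Take $\gamma=c'$ and $\tau_0=4/c'$ for (b). A bound of the stated form would imply the hypothesis and contradict (b). ∎

**Remark 1** (Adaptive step-sizes and constraints). Suppose that the coefficients are continuous functions of inner products of stored vectors and of auxiliary scalars. The scalars start from cluster-dependent constants, follow continuous updates, and may be mixed by $\mathbf R$ and $\mathbf C_h$ at no cost.

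Replace $d_j$ by $\lambda d_j$ and let $\lambda\downarrow0$. By induction over the steps, the stored vectors divided by $\lambda$ converge to those of a fixed program, whose coefficients come from the run with $d=0$. In that run the scalars agree within each cluster and do not depend on $V$ or on the $B_j$. Relative error bounds pass to the limit, so Theorem 1 still applies. The same scaling covers games in which each $X_h$ is a unit ball, since the constraints become inactive.

### C. Main Results: Upper Bound

For signals on a finite horizon and $\rho\in(0,1]$, let $\|g\|_\rho^2=\sum_k\rho^{-2k}\|g(k)\|^2$, with all agents stacked. The *gain* of a tracker $\mathcal T$ is its induced norm. Its *bias* is the least $\beta$ such that $\|\mathcal T\bar g-J\bar g\|_\rho\le\beta\|\bar g\|$ for every input that equals a constant $\bar g$ for $k\ge0$. In this subsection, $C$ denotes constants that depend only on $\Delta$ and $\nu$.

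**Lemma 6.** Let Assumption 1 hold. Suppose that the trackers in (3) are linear and strictly causal, with gain at most $\Gamma=1+\Delta/2$ and bias at most $\beta$. Then $\|z-x^*\|_\rho\le C\beta\sqrt Nr_0$.

*Proof.* Let $y^*,w^*$ be the values of $y,w$ when all estimates equal $x^*$. Averaging $w^*$ over all agents gives $x^*$. By (1), averaging $y_h^*$ over cluster $h$ and projecting gives $x_h^*$.

Let $E_1$ and $E_2$ be the $\rho$-norms of the stacked errors $z_h^i-x_h^*$ and $z_{-h}^i-x_{-h}^*$. The map $x\mapsto x_h-\alpha\nabla_hf^i(x)$ is $(1-\alpha\mu)$-Lipschitz in $x_h$ and $\alpha L_1$-Lipschitz in $x_{-h}$. Since projections are nonexpansive,
$$E_1\le\Gamma\big((1-\alpha\mu)E_1+\alpha L_1E_2\big)+\beta\|y^*\|,\qquad E_2\le\Gamma\nu E_1+\beta\|w^*\|.$$
Because $\Gamma^2(1-\Delta)\le1-\frac34\Delta^2$, these imply $E_1+E_2\le C\beta(\|y^*\|+\|w^*\|)$.

Strong monotonicity and feasibility of $0$ give $\|x^*\|\le\|\mathcal M(0)\|/(\Delta L_2)\le\sqrt\nu\,r_0/\Delta$. By the Lipschitz bounds, $\|y^*\|+\|w^*\|\le C\sqrt Nr_0$. ∎

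The next estimate holds however slowly the network mixes. Its proof uses a Haar decomposition, a standard technique for singular integrals.

**Lemma 7.** For every doubly stochastic $W$ and all $K,\ell$, the tracker (2) has gain at most $1+90/q$ for $\rho=1$.

*Proof.* Extend inputs by zero to $\mathbb Z$. Let $\mathsf S$ be the unit delay, and let $\mathsf E_j$ average over the current block of length $2^j$. Then $\mathsf A_j=\mathsf S^{2^j}\mathsf E_j$. The operators $\mathsf H_l=\mathsf E_l-\mathsf E_{l+1}$, $l\ge0$, are mutually orthogonal projectors that sum to the identity. All these operators commute with $W$.

For $|m|\le2^l$, shifting by $m$ changes a blockwise constant signal at no more than $|m|$ points of each block. Therefore
$$\|(\mathsf S^m-I)\mathsf E_l\|\le2\sqrt{|m|/2^l}.\tag{10}$$

Put $\Phi_j=W_j-W_{j-1}$ and $\mathsf R_j=(\mathsf S^{2^j}-I)\mathsf E_j$. For $j\ge1$ we have $\|\Phi_j\|\le2/q$. Write
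$$\mathcal T_W=\mathsf S\sum_{j=0}^{\ell-1}\Phi_j\mathsf E_j-\sum_{j=1}^{\ell-1}\Phi_j(\mathsf S-I)\mathsf E_j+\sum_{j=1}^{\ell-1}\Phi_j\mathsf R_j.$$
The first sum equals $\sum_{l<\ell-1}W_l\mathsf H_l+W_{\ell-1}\mathsf E_{\ell-1}$, which has norm at most $1$ by orthogonality. By (10), the second has norm at most $(2/q)\sum_{j\ge1}2^{1-j/2}\le10/q$.

For the third sum, note that $\mathsf R_j=\mathsf E_j\mathsf R_j\mathsf E_j=\sum_{a,b\ge0}\mathsf H_{j+a}\mathsf R_j\mathsf H_{j+b}$. Applying (10) to $\mathsf R_j$ and its adjoint gives
$$\|\mathsf H_{j+a}\mathsf R_j\mathsf H_{j+b}\|\le2^{1-\max(a,b)/2}.$$
For fixed $a,b$, the terms with different $j$ act on orthogonal subspaces and have orthogonal ranges. So the third sum has norm at most $(2/q)\sum_{m\ge0}(2m+1)2^{1-m/2}\le80/q$. ∎

**Theorem 2.** Let Assumptions 1 and 2 hold, and let $\Lambda\ge2$. There is a choice of $\ell$, depending only on $\Lambda,\Delta,\nu$, for which the algorithm of Section III has relative error

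(i) at most $C$ at all times;

(ii) at most $e^{-\Lambda}$ at all times after $C\tau\Lambda\log\Lambda$ transmissions.

*Proof.* For a constant input $\bar g$, the output of (2) is zero at $k=0$ and equals $W_j\bar g$ for $2^j\le k<2^{j+1}$. With $\theta=\sigma^K$, we have $\|W_j-J\|\le\theta^{2^j}$. The deviation from $J\bar g$ at time $k$ is thus at most $\theta^{k/2}\|\bar g\|$.

For (i), take $\rho=1$. The bias is at most $2^{\ell/2}$, and by Lemma 7 the gain is at most $1+\Delta/2$. Lemma 6 and averaging over $2^{\ell-1}$ iterates give relative error at most $C$. The initial report also satisfies this bound, since $\|x^*\|\le Cr_0$.

For (ii), consider a run with $K\ge\tau\log(48/\Delta)$, so that $\theta\le\Delta/48$. Take $1/\rho=1+\Delta/4$. The squared bias is at most $\sum_k(\theta\rho^{-2})^k\le2$. Since $\mathsf A_\ell$ vanishes on the horizon, summation by parts gives
$$\mathcal T_W=J\mathsf A_0+\sum_{j=0}^{\ell-1}(W_j-J)(\mathsf A_j-\mathsf A_{j+1}).$$
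The operator $\mathsf A_j$ has a nonnegative kernel, unweighted norm at most $1$, and delays below $2^{j+1}$. Its gain is therefore at most $\rho^{-2^{j+1}}$, and that of $\mathsf A_0$ is at most $1/\rho$. As $\theta\rho^{-4}\le\Delta/16$, the gain of $\mathcal T_W$ is at most
$$\rho^{-1}+2\sum_{j\ge0}(\theta\rho^{-4})^{2^j}\le1+\Delta/2.$$

By Lemma 6, the run has relative error at most $C\rho^{2^{\ell-1}}$. Choose the least $\ell$ for which this is at most $e^{-\Lambda}$, so that $2^\ell\le C\Lambda$. A run uses at most $(H+1)2^qK\ell2^\ell$ transmissions, and $H\le\nu$. Summing over the doubling values of $K$, up to the first with $K\ge\tau\log(48/\Delta)$, proves (ii). ∎

**Corollary 2.** Consider games with two clusters of equal size, satisfying Assumption 1 with fixed constants and $L_1>0$. Let $\tau\ge8$, let $\Lambda$ be large, and let $C\le M\le e^{\sqrt\Lambda}$. Require relative error at most $M$ on all networks satisfying Assumption 2, and at most $e^{-\Lambda}$ on those with mixing time at most $\tau$. The least number of transmissions of a program meeting both requirements is
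$$\Theta(\tau\Lambda\log\Lambda).$$
A single algorithm attains this order for all $\tau$ simultaneously.

*Proof.* The upper bound is Theorem 2. The class contains the test games with $\varepsilon=\min\{1/4,L_1/L_2\}$, after their costs are multiplied by $L_2$. Theorem 1 with $\delta=4/\tau$ and $\gamma=0$ gives the lower bound. ∎

**Remark 2** (Both ingredients are needed). If all weight matrices are symmetric, use in (3) the standard tracker
$$\xi(k+1)=\big(I-u(I-W)\big)\xi(k)+g(k)-g(k-1),\qquad\xi(0)=0,$$
with $u=\Delta/8$. Its modes have transfer functions $(s-1)/(s(s-\lambda))$, where $\lambda=1$ or $\lambda\in[1-2u,1-u/\tau]$. On the circle $|s|=\rho=1-u/(2\tau)$, their modulus is largest at $s=\pm\rho$ and is at most $1+2u$. The bias is at most $C\sqrt\tau$. Lemma 6 then gives relative error $C\sqrt\tau\rho^k$ at step $k$, with constant network-independent parameters.

If instead there is one unconstrained cluster and $W=\mathbf C_1$ is directed, apply the usual dual iteration
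$$x^i=\nabla(f^i)^\star(y^i),\qquad y\leftarrow y-\tfrac\mu2(I-W)x,$$
from $y=0$, where $\star$ denotes the convex conjugate. Since $\|(I-W)x\|^2\le2\langle x,(I-W)x\rangle$, each step lowers $\sum_i(f^i)^\star(y^i)$ by at least $\frac\mu{4\tau}\|(I-J)x\|^2$. Its gap to the minimum over $\{Jy=0\}$ thus contracts by the factor $1-\mu/(2\tau L_2)$.

**Remark 3** (Role of weak coupling). If only the game mapping is required to be strongly monotone, large transients occur for a simpler reason. On a ring with an even number $n\ge4T$ of sites, take $p=1$ and $d_j=1$. Let $B_j=b$ on one half of the ring and $B_j=-b$ on the other, so that the game mapping does not depend on $b$. At least a quarter of the sites see only $b$ and output $\mathsf p(b,1)$.

Under condition (i) of Theorem 1, the polynomial $(1-\varepsilon^2b)\mathsf p(b,1)-1$ has modulus at most $2e^{-\Lambda}$ for $|b|\le1$, and it equals $-1$ at $b=\varepsilon^{-2}$. By the three-circles theorem, its modulus reaches $e^\Lambda/2$ on $|b|=\varepsilon^{-4}$. Some condition on the individual costs is therefore necessary in Theorem 2. Theorem 1 shows that linear convergence remains impossible even when every agent's coupling is arbitrarily small.

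## V. Conclusions and Future Work

Over directed graphs, no prescribed or continuously adapted step-size rule gives a network-independent linear rate in multi-cluster games, in the sense of Corollary 1. For weakly coupled games, the optimal cost is $\Theta(\tau\Lambda\log\Lambda)$, and multiscale tracking attains it.

The lower bound concerns guarantees that are uniform in the dimension of the actions. It does not cover randomization, agent identifiers, or rules that are discontinuous at zero data, such as backtracking or the curvature estimates used in adaptive decentralized optimization [19]. The upper bound requires doubly stochastic weights and the ratios $N/N_h$, and its constant is exponential in $1/\Delta$. Improving this constant and treating unbalanced or time-varying networks remain open.
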